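\documentclass[aps,pra,onecolumn,twoside]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\newcommand{\nc}{\newcommand}
\nc{\eps}{\varepsilon} \nc{\ot}{\otimes} \nc{\dg}{^{\dagger}}
\nc{\ee}{\mathrm{e}} \nc{\ii}{\mathrm{i}} \nc{\1}{\mathds{1}} \nc{\id}{\mathrm{id}}
\nc{\tr}{\operatorname{tr}} \nc{\dist}{\operatorname{dist}} \nc{\spn}{\operatorname{span}}
\nc{\Cb}{\mathbb{C}} \nc{\Rb}{\mathbb{R}} \nc{\E}{\mathbb{E}}
\nc{\Ac}{\mathcal{A}} \nc{\Bc}{\mathcal{B}} \nc{\Cc}{\mathcal{C}} \nc{\Ic}{\mathcal{I}}
\nc{\Kc}{\mathcal{K}} \nc{\Lc}{\mathcal{L}} \nc{\Mc}{\mathcal{M}} \nc{\Pc}{\mathcal{P}}
\nc{\Qc}{\mathcal{Q}} \nc{\Rc}{\mathcal{R}} \nc{\Uc}{\mathcal{U}}
\nc{\ket}[1]{|{#1}\rangle} \nc{\bra}[1]{\langle{#1}|}
\nc{\brak}[1]{\langle{#1}\rangle} \nc{\ketb}[2]{|{#1}\rangle\!\langle{#2}|}

\begin{document}
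\title{Heisenberg-limited certification of noisy quantum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what $O(\eps^{-1})$ uses of a noisy quantum process can reveal about a deviation of order $\eps$ from a known target. Error correction was known to be optimal for sensing one parameter. We prove that it is optimal for every task at this scale. For any family of channels differentiable at the target, each adaptive strategy is reproduced, with no extra uses and with error vanishing as $\eps\to0$, by one that feeds the process only exact error-correcting codes chosen by classical feedback. This determines the worst-case cost of certification. Suppose that the input has dimension $d$ and that there are $p$ fault parameters, with every fault direction visible to error correction. Then small faults of visible size at least $\eps$ are detected with $O(\min\{p,\sqrt{dp}\}/\eps)$ parallel uses. For $p\le d^2/24$ and $\eps$ polynomially small in $d$, there is a target for which no adaptive tester does better. Noise can thus raise the cost from $d/\eps$ to $d^{3/2}/\eps$. We also characterize the targets that can be certified with $O(\eps^{-1})$ uses against arbitrary faults in diamond distance.
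\end{abstract}

\maketitle

\section{Introduction}

Before a quantum device is trusted, it has to be compared with its specification.
The specification is seldom a unitary: a gate comes with a known amount of noise, and a detector is irreversible by design.
A miscalibration of size $\eps$ shows up after about $\eps^{-2}$ independent trials, whereas coherent experiments can sometimes find it with about $\eps^{-1}$ uses, which is called the {\em Heisenberg limit}.
This paper describes what a noisy device can reveal within the smaller budget.

We use the language of property testing \cite{MdW}.
A tester has black-box access to a channel promised to lie in one of two sets $\Pc,\Qc$, and must satisfy two requirements:

(1) (Completeness) every channel in $\Pc$ is accepted with probability at least $2/3$;

(2) (Soundness) every channel in $\Qc$ is rejected with probability at least $2/3$.

Completeness is {\em perfect} if channels in $\Pc$ are never rejected.
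In {\em certification}, $\Pc$ consists of one known target $\Phi$, and the members of $\Qc$ are called faults.
Testers may be adaptive and have a noiseless memory of any size, but they have no access to an inverse or a dilation of the channel.

For unitary processes, Xie \cite{Xie} reached the Heisenberg limit with a maximally entangled state on a Schur-Weyl block.
That paper ends by proposing noisy operations and measurements as the next subject, and by asking for lower bounds.
Unitary targets are now well understood \cite{FFGO,JO,CWZ}.
In particular, certifying a $d$-dimensional unitary against all channels at diamond distance $\eps$ takes $\Theta(d/\eps)$ uses \cite{CWZ}.
For general channels, see \cite{RASDG} on testing and \cite{CGOYZ} on the transition between the two scalings in tomography.

The closest results on noisy targets come from metrology.
A single parameter can be sensed at the Heisenberg limit exactly when its Hamiltonian lies outside a subspace $S$ determined by the noise, and a two-dimensional error-correcting code then attains the optimal Fisher information \cite{FI,DCS,ZZPJ,ZJ}.
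For several parameters and Markovian noise, G\'orecki, Zhou, Jiang and Demkowicz-Dobrza\'nski \cite{GZJD} extended the criterion and optimized the precision within the class of error-corrected protocols.
The general converse bounds compare two hypotheses at a time \cite{YF,HMNW}.
They cannot see the main difficulty of certification, which is that one strategy has to serve all faults at once.
Bounds that do see this difficulty were obtained for search under particular kinds of noise \cite{RS,Ros}.
To our knowledge it was not known whether approximate codes, or encodings steered coherently by what has been learned so far, can outperform exact error correction when there are many hypotheses.

We show that they cannot.
Theorem~\ref{thm:main} applies to every family of channels that is differentiable at the target, to parameters of order $\eps$, and to every strategy with $O(\eps^{-1})$ uses, whatever its purpose.
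As $\eps\to0$, such a strategy is equivalent to one that encodes its whole memory in an exact code before each use, the code being chosen according to earlier measurement outcomes.
Every testing problem at this scale therefore becomes a noiseless problem about Hamiltonians, with the same leading constant, and the noise enters only through $S$.

Our main application is certification against small faults with $p$ parameters, where the size of a fault is the distance of its Hamiltonian from $S$.
If no nonzero fault direction has size zero, $O(\min\{p,\sqrt{dp}\}/\eps)$ parallel uses suffice (Theorem~\ref{thm:upper}).
For $p\le d^2/24$ and $\eps\le cd^{-14}$, where $c>0$ is universal, there is a measurement for which every adaptive tester needs that many (Theorem~\ref{thm:lower}).
Thus a fault named in advance costs $1/\eps$, an unnamed fault of a unitary costs at most $d/\eps$, and an unnamed fault of a noisy process costs $d^{3/2}/\eps$ in the worst case, all up to universal constants.

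The appendix drops all assumptions on the faults.
In diamond distance, a target can be certified at the Heisenberg limit if and only if its dual map is multiplicative, as it is for unitaries and projective measurements, and then $O(d/\eps)$ parallel uses suffice.

\section{Reducing testers to error correction}

All spaces are finite-dimensional, and identity operators on ancillas are often omitted.
We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms, $\dist(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$, and $\Uc_H(\rho):=\ee^{-\ii H}\rho\,\ee^{\ii H}$.
A {\em strategy} $\Ac$ with $n$ uses is a circuit that calls the black box $n$ times, with arbitrary channels in between.
Its output state on the box $\Psi$ is $\Ac(\Psi)$.

We shall use the following standard hybrid bound (cf.\ \cite{YF,HMNW}).
Suppose that two circuits differ only in $n$ steps, where they apply isometries $V_k$ and $W_k$ with $\|\1-V_k\dg W_k\|\le\delta$.
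After purification, each such step moves the inner product of the two states by at most $\delta$.
Hence the outputs $\rho,\sigma$ satisfy
\begin{equation}\label{eq:hybrid}
\dist(\rho,\sigma)\le\sqrt{2n\delta}\,.
\end{equation}

Let the target $\Phi$ have input space $\Cb^d$ and linearly independent Kraus operators $K_1,\dots,K_r$.
Put $V:=\sum_kK_k\ot\ket k$ and
\[
S:=\spn\{K_k\dg K_l:1\le k,l\le r\}\,.
\]
This is the noncommutative graph of $\Phi$ \cite{DSW}.
It does not depend on the Kraus representation, contains $\1$, and is closed under adjoints.
Let $P_S$ be the Hilbert-Schmidt orthogonal projection onto $S$.

A {\em differentiable family} is a family of channels $\Phi_h$, defined for $h$ in a neighborhood of $0\in\Rb^p$ and differentiable at $0$, with $\Phi_0=\Phi$.
Its derivative can always be written as
\begin{equation}\label{eq:deriv}
\rho\mapsto\sum\nolimits_k\big(\dot K_{h,k}\,\rho K_k\dg+K_k\rho\,\dot K_{h,k}\dg\big)
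\end{equation}
with $\dot K_{h,k}$ linear in $h$.
Indeed, let $C$ be the Choi matrix of $\Phi$, with support projector $\Pi$ and pseudoinverse $C^{-1}$, and let $\dot C_h$ be its derivative.
Positivity for both signs of $h$ gives $(\1-\Pi)\dot C_h(\1-\Pi)=0$.
Thus $\dot C_h=A_hC+CA_h\dg$ with $A_h=(\1-\Pi/2)\dot C_hC^{-1}$, and we obtain $\dot K_{h,k}$ by applying $A_h$ to the vectorization of $K_k$.

Define the {\em Hamiltonian} and the {\em visible size} of the fault $h$ by
\begin{equation}\label{eq:norm}
H_h:=\ii\sum\nolimits_kK_k\dg\dot K_{h,k}\,,\qquad \|h\|_\Phi:=\min_{Y\in S}\|H_h-Y\|\,.
\end{equation}
Trace preservation makes $H_h$ Hermitian.
Two choices of $\dot K_{h,k}$ in \eqref{eq:deriv} differ by combinations of the $K_l$, so $H_h$ is unique modulo $S$.
If $\Phi_h=\Phi\circ\Uc_{H'_h}$ with $H'_h$ linear in $h$, one may take $H_h=H'_h$.
For a unitary target, $\|h\|_\Phi$ is half the spread of the eigenvalues of $H_h$.

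A {\em code} for $S$ is an isometry $J:\Mc\to\Cb^d\ot\Rc$ such that $J\dg(Y\ot\1)J$ is a scalar for every $Y\in S$.
By the Knill-Laflamme theorem \cite{KL}, this holds exactly when some recovery channel undoes $\Phi\ot\id$ on the range of $J$.
The logical Hamiltonian of $H$ is $H^J:=J\dg(H\ot\1)J$.

A {\em coded strategy} $\Cc$ is a finite tree of operations on a quantum memory.
Each node does one of two things:

(i) it applies an instrument and moves to the child labeled by the outcome;

(ii) it selects a code $J$ on the current memory $\Mc$ and a time $\tau$, and applies $\ee^{-\ii\tau H^J}$.

Only $H$ is unknown, and no noise acts.
The output $\Cc(H)$ is the final state, averaged over the leaves.
The strategy has {\em duration} $T$ if the times along each path add up to at most $T$.
It is {\em $(n,\eps)$-coded} if each path has at most $n$ nodes of type (ii), all with $\tau=\eps$.
Replacing one node at a time shows that for duration $T$,
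\begin{equation}\label{eq:lip}
\dist(\Cc(H),\Cc(H'))\le T\|H-H'\|\,.
\end{equation}
The same bound holds for $H\mapsto\Ac(\Phi\circ\Uc_{\eps H})$ when $\Ac$ makes at most $T/\eps$ uses.

The first lemma collects two estimates familiar from error-corrected sensing \cite{ZZPJ,ZJ}, in a form that is uniform over strategies and codes.

\begin{lem}\label{lem:easy}
(a) For every strategy $\Ac$ with $n$ uses,
\[
\dist\big(\Ac(\Phi_h),\Ac(\Phi\circ\Uc_{H_h})\big)\le n\cdot o(|h|)+\sqrt n\cdot O(|h|)\,,
\]
where the implied bounds depend only on the family.

(b) In any circuit, replace at most $n$ steps $\ee^{-\ii H^J}$ on each path by encoding with $J$, one use of $\Phi\circ\Uc_H$, and recovery.
Then the output moves by at most $\sqrt{2n}\,\|H\|$.
\end{lem}
\begin{proof}
(a) Let $\dot V:=\sum_k\dot K_{h,k}\ot\ket k$, so that $V\dg\dot V=-\ii H_h$.
Then $W:=(V+\dot V)(\1+\dot V\dg\dot V)^{-1/2}$ is an isometry, and the channel it dilates is within $o(|h|)$ of $\Phi_h$ in diamond norm.
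Moreover $(V\ee^{-\ii H_h})\dg W=\1+O(|h|^2)$.
Now apply \eqref{eq:hybrid}.

(b) Let the isometry $W$ dilate $\Phi\ot\id$ followed by the recovery.
Then $WJ$ dilates the identity channel.
The ideal and actual steps are dilated by $WJ\ee^{-\ii H^J}$ and $W\ee^{-\ii H}J$.
By Taylor's formula $\|J\dg\ee^{-\ii H}J-\ee^{-\ii H^J}\|\le\|H\|^2$, so \eqref{eq:hybrid} applies with $\delta=\|H\|^2$.
\end{proof}

The next lemma is the core of the paper.
As in adversary arguments \cite{Amb,BSS}, we keep the hypothesis in a quantum register.
We let the tester see the outcome of a measurement of the environment.
The purity of the hypothesis register then increases on average whenever the tester's state fails the Knill-Laflamme condition, which is the mechanism that Maassen and K\"ummerer found behind the purification of quantum trajectories \cite{MK}.
Since purity is bounded, the condition nearly holds at most steps.
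We round each step to an exact code and control the accumulated loss with a regularized value function.

\begin{lem}\label{lem:core}
Let $\{E_x\}$ be a finite POVM on $\Cb^d$ with nonzero effects and span $S$, and let $\gamma\in(0,1]$ satisfy
\begin{equation}\label{eq:gamma}
\sum_x\frac{|\tr(E_xY)|^2}{\|E_x\|}\ge\gamma\|Y\|_2^2\qquad\text{for all }Y\in S\,.
\end{equation}
Let $\Ic(\rho):=\sum_x\sqrt{E_x}\,\rho\sqrt{E_x}\ot\ketb xx$.
Let $H_1,\dots,H_M$ be Hermitian with $\|H_i\|\le1$, and let $0<\eps\le1$.
For every strategy $\Ac$ with $n$ uses there is an $(n,\eps)$-coded strategy $\Cc$ such that
\[
\max_i\,\dist\big(\Ac(\Ic\circ\Uc_{\eps H_i}),\Cc(H_i)\big)\le12\beta^{1/5}\,,\qquad
\beta:=M^2d\,(1+n\eps)\sqrt{\eps/\gamma}\,.
\]
\end{lem}
\begin{proof}
Write $T:=n\eps$ and $\rho_i:=\Ac(\Ic\circ\Uc_{\eps H_i})$.
We may assume that $\eta:=9\beta^{2/5}\le1$, since otherwise the bound is trivial.

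The tuples $(\Cc(H_i))_i$ form a convex set, because a coded strategy can start with a coin toss.
The tuples $(\mu_iQ_i)_i$, where $\mu$ is a probability vector and $0\le Q_i\le\1$, form a compact convex set.
By the minimax theorem it suffices to prove, for each fixed $\mu$ and $(Q_i)$, that
\begin{equation}\label{eq:goal}
\sum_i\mu_i\tr(Q_i\rho_i)\le\sup_{\Cc}\sum_i\mu_i\tr(Q_i\,\Cc(H_i))+11\beta^{1/5}\,.
\end{equation}

{\em Step 1: the value function.}
To a tuple of unnormalized vectors $(\psi_i)$ associate the vector $\sum_i\ket i\ket{\psi_i}$ and its marginal $G\ge0$ on $\Cb^M$.
Let $v_k(G)$ be the supremum of $\sum_i\tr(Q_i\sigma_i)$ over $(k,\eps)$-coded strategies, where $\sigma_i$ is the output for the Hamiltonian $H_i$ and the initial memory $\ketb{\psi_i}{\psi_i}$.
This is well defined, since tuples with the same $G$ are related by a unitary between their spans.
Clearly $v_k$ is positively homogeneous and $0\le v_k(G)\le\tr G$.
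Given the tuple $(\psi_i\oplus\psi_i')$, a strategy can first measure the summand.
Thus
\begin{equation}\label{eq:super}
v_k(G+G')\ge v_k(G)+v_k(G')\,,
\end{equation}
and in particular $v_k$ is monotone.

Define
\[
G^+:=G+\frac{\eta\tr G}{M}\,\1\,,\qquad w_k(G):=v_k(G^+)\,.
\]
Since $G\mapsto G^+$ is linear, $w_k$ is also homogeneous and satisfies \eqref{eq:super}.
For $\tr G=1$ and any $G'\ge0$ we claim that
\begin{align}
v_k(G)\le w_k(G)&\le v_k(G)+3\sqrt\eta\,,\label{eq:reg}\\
w_k(G)&\le v_k(G')+\frac{2M}{\eta}\|G'-G^+\|\,.\label{eq:vlip}
\end{align}
For \eqref{eq:reg}, realize $G^+$ by the tuple $(\psi_i\oplus\sqrt{\eta/M}\ket i)$.
The square root of the payoff of a fixed strategy is a seminorm of the tuple, bounded by its Euclidean norm.
Hence $\sqrt{w_k(G)}\le\sqrt{v_k(G)}+\sqrt\eta$.
For \eqref{eq:vlip}, put $t:=M\|G'-G^+\|/\eta$.
Since $G^+\ge(\eta/M)\1$, we have $G'\ge(1-t)G^+$.
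Therefore $v_k(G')\ge(1-t)w_k(G)\ge w_k(G)-2t$.

{\em Step 2: rounding one use to an exact code.}
For an operator $\Gamma$ on $\Cb^M\ot\Cb^d$ write $\Gamma_I$ and $\Gamma_A$ for its two partial traces.
Let $\mathbf H:=\sum_i\ketb ii\ot H_i$ and $D(\Gamma):=(-\ii[\mathbf H,\Gamma])_I$, so that $\|D(\Gamma)\|_1\le2\|\Gamma\|_1$.
Define the defect of a state $\Gamma$ by
\[
\Delta(\Gamma):=(\id\ot P_S)(\Gamma-\Gamma_I\ot\Gamma_A)\,.
\]
It is Hermitian, and $\Delta(\Gamma)_I=0$ because $\1\in S$.

Fix a state $\Gamma$ and let $\widetilde\Gamma:=\Uc_{\eps\mathbf H}(\Gamma)$, $G:=\Gamma_I$, $\widetilde G:=\widetilde\Gamma_I$ and $\delta:=\|\Delta(\widetilde\Gamma)\|_2$.
We show that
\begin{equation}\label{eq:step}
w_k(\widetilde G)\le w_{k+1}(G)+\frac{16M^2d}{\eta^2}\,\eps(\delta+7\eps)\,.
\end{equation}
Since $\|\widetilde\Gamma-\Gamma\|_1\le2\eps$, we have $\|\Delta(\Gamma)\|_2\le\delta+6\eps$.
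Put $\kappa:=Md\|\Delta(\Gamma)\|_2/\eta$ and
\[
\Gamma':=\frac1{1+\kappa}\Big(\Gamma-\Delta(\Gamma)+\frac\eta M\,\1\ot\Gamma_A+\kappa\,G^+\ot\frac\1d\Big)\,.
\]
The last term in the bracket is at least $\|\Delta(\Gamma)\|_2\1$, so $\Gamma'\ge0$.
Moreover
\begin{equation}\label{eq:KL}
\Gamma'_I=G^+,\qquad(\id\ot P_S)(\Gamma')=G^+\ot P_S(\sigma)\,,\qquad\text{where }\sigma:=\frac{\Gamma_A+\kappa\1/d}{1+\kappa}\,.
\end{equation}
Using $D(\1\ot\Gamma_A)=0$, $\tr G^+\le2$ and $\|\Delta(\Gamma)\|_1\le\sqrt{Md}\,\|\Delta(\Gamma)\|_2\le\kappa$, we also get
\begin{equation}\label{eq:drift}
\|D(\Gamma')-D(\Gamma)\|_1\le2\kappa+2\kappa+4\kappa=8\kappa\,.
\end{equation}

Let $\sum_i\ket i\ket{\phi_i}$ purify $\Gamma'$, with $\phi_i\in\Cb^d\ot\Rc$.
By \eqref{eq:KL}, $\brak{\phi_j|Y|\phi_i}=\tr(Y\sigma)\brak{\phi_j|\phi_i}$ for all $Y\in S$.
So the inclusion $J$ of $\spn\{\phi_i\}$ is a code.
One coded step takes $(\phi_i)$ to $(\ee^{-\ii\eps H_i^J}\phi_i)$, whose marginal $G'$ therefore satisfies $v_k(G')\le v_{k+1}(G^+)=w_{k+1}(G)$.
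The operators $H_l^J$ and $H_l$ have the same matrix elements between the $\phi_i$, so Taylor's formula gives
\[
\|G'-G^+-\eps D(\Gamma')\|_1\le4\eps^2,\qquad\|\widetilde G-G-\eps D(\Gamma)\|_1\le2\eps^2\,.
\]
As $\widetilde G^+-G^+=\widetilde G-G$, these bounds and \eqref{eq:drift} yield $\|G'-\widetilde G^+\|_1\le8\kappa\eps+6\eps^2$.
Inequality \eqref{eq:vlip}, applied to $\widetilde G$ and $G'$, now proves \eqref{eq:step}.

{\em Step 3: the defects are small on average.}
Dilate $\Ac$ so that it starts from a pure state $\psi$ and applies only isometries until its last operation.
Run it on $\sum_i\sqrt{\mu_i}\ket i\ket\psi$, with the Hamiltonian controlled by the first register.
Conditioned on the outcomes $x$ of the first $k$ uses, the joint state is pure.
Let the random matrix $G_k$ be its normalized marginal on $\Cb^M$.
The isometries of $\Ac$ do not change this marginal.

Condition on the past, and let $\Gamma$ be the state of $\Cb^M$ and the input just before use $k+1$.
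In the notation of Step 2, $G=G_k$, and we write $\delta_k$ for $\delta$.
The outcome $x$ has probability $p_x=\tr(E_x\widetilde\Gamma_A)\le\|E_x\|$ and leads to $G_{k+1}=F_x/p_x$, where $F_x:=((\1\ot E_x)\widetilde\Gamma)_I$.
We have $\sum_xF_x=\widetilde G$.
Since $E_x\in S$, we also have $F_x-p_x\widetilde G=((\1\ot E_x)\Delta(\widetilde\Gamma))_I$, and this vanishes if $p_x=0$.
Applying \eqref{eq:gamma} to each $d\times d$ block of $\Delta(\widetilde\Gamma)$ gives
\[
\E\big[\|G_{k+1}\|_2^2\,\big|\,\text{past}\big]-\|\widetilde G\|_2^2=\sum_{x:\,p_x>0}\frac{\|F_x-p_x\widetilde G\|_2^2}{p_x}\ge\gamma\delta_k^2\,.
\]
Furthermore $\|\widetilde G\|_2^2\ge\|G_k\|_2^2-4\eps$, and purities lie in $[0,1]$.
Summing over $k$ gives $\gamma\sum_k\E\delta_k^2\le1+4T$.
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:qv}
\eps\sum_{k=0}^{n-1}\E(\delta_k+7\eps)\le\sqrt{\frac{\eps T(1+4T)}\gamma}+7T\eps\le9(1+T)\sqrt{\eps/\gamma}\,.
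\end{equation}

{\em Step 4: conclusion.}
By homogeneity and \eqref{eq:super},
\[
\E[w_{n-k-1}(G_{k+1})\,|\,\text{past}]=\sum\nolimits_xw_{n-k-1}(F_x)\le w_{n-k-1}(\widetilde G)\,.
\]
Combine this with \eqref{eq:step}, sum over $k$, and use \eqref{eq:qv}.
The result is $\E w_0(G_n)\le w_n(G_0)+144\beta/\eta^2$.
The last operation of $\Ac$ is a coded strategy with no node of type (ii), so the left side of \eqref{eq:goal} is at most $\E v_0(G_n)$.
The supremum in \eqref{eq:goal} equals $v_n(G_0)$.
By \eqref{eq:reg} the left side exceeds it by at most $3\sqrt\eta+144\beta/\eta^2\le11\beta^{1/5}$.
\end{proof}

\begin{thm}\label{thm:main}
Fix a differentiable family $\Phi_h$, a compact set $\Kc\subset\Rb^p$ and $T>0$.
There is a function $\xi$, with $\xi(\eps)\to0$ as $\eps\to0$, such that the following holds for all sufficiently small $\eps$ and all $n\le T/\eps$.
For every strategy $\Ac$ with $n$ uses there is an $(n,\eps)$-coded strategy $\Cc$, and for every such $\Cc$ there is such an $\Ac$, with
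\[
\sup_{h\in\Kc}\dist\big(\Ac(\Phi_{\eps h}),\Cc(H_h)\big)\le\xi(\eps)\,.
\]
In particular, for compact $\Pc,\Qc\subset\Rb^p$, the optimal worst-case error of deciding whether $h\in\Pc$ or $h\in\Qc$ from $\lfloor T/\eps\rfloor$ uses of $\Phi_{\eps h}$ converges to the infimum of that error over coded strategies of duration $T$.
The limit depends on the family only through $S$ and the map $h\mapsto H_h+S$.
\end{thm}
\begin{proof}
The passage from $\Cc$ to $\Ac$ is Lemma~\ref{lem:easy}.
For the other direction, Lemma~\ref{lem:easy}(a) lets us replace $\Phi_{\eps h}$ by $\Phi\circ\Uc_{\eps H_h}$.
After rescaling $\Kc$, $\eps$ and $T$ we may assume that $\|H_h\|\le1$ on $\Kc$.

Choose finitely many $u_x\in\Cb^r$ such that the operators $\ketb{u_x}{u_x}$ sum to $\1$ and span all $r\times r$ matrices.
The operators $K'_x:=(\1\ot\bra{u_x})V$ are Kraus operators of $\Phi$, and the effects $E_x:=K_x'^\dagger K'_x$ span $S$.
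Discard the zero effects.
Then \eqref{eq:gamma} holds for some $\gamma>0$.
By the polar decomposition of $K'_x$, the channel $\Phi$ is $\Ic$ followed by a known channel.
So $\Ac$ may be regarded as a strategy for $\Ic\circ\Uc_{\eps H_h}$.

Given $\zeta>0$, take a finite $\zeta$-net of $\{H_h:h\in\Kc\}$ and apply Lemma~\ref{lem:core} to it.
By \eqref{eq:lip} the error on all of $\Kc$ is at most $12\beta^{1/5}+2T\zeta$.
For fixed $\zeta$ we have $\beta\to0$ as $\eps\to0$, uniformly in $\Ac$ and $n$.
Since $\zeta$ is arbitrary, this proves the first assertion.

An $(n,\eps)$-coded strategy has duration $T$.
Conversely, rounding the times of a fixed coded strategy of duration $T$ down to multiples of $\eps$ changes its output by $O(\eps)$.
This gives the convergence of the optimal error.
Adding an element of $S$ to $H_h$ shifts each logical Hamiltonian by a scalar, which gives the last assertion.
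\end{proof}

The bound in Lemma~\ref{lem:core} involves $\gamma$ only through $\eps/\gamma$.
This lets us treat Markovian noise with arbitrarily fast control, the setting of \cite{DCS,ZZPJ,GZJD}.

\begin{coro}\label{cor:markov}
Let $\Lc$ be a known Lindbladian with jump operators $L_1,\dots,L_r$, and put $L_0:=\1$ and $S:=\spn\{L_k\dg L_l:0\le k,l\le r\}$.
Consider protocols that evolve under $\Lc-\ii\eps[H,\cdot]$ for time $T/\eps$ and apply arbitrary joint operations with a noiseless memory at equally spaced times.
Each such protocol is reproduced, for all $H$ in a fixed compact set, by a coded strategy of duration $T$.
The error tends to zero with $\eps$, uniformly in the protocol and the spacing.
\end{coro}
\begin{proof}
Choose $u_x\in\Cb^{r+1}$ as above and put $L'_x:=\sum_k\brak{u_x|k}L_k$.
These operators give the same dissipator, and the $L_x'^\dagger L'_x$ span $S$.
Subdivide the spacing into steps of length $s$.
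For small $s$, the effects $sL_x'^\dagger L'_x$ and $\1-s\sum_xL_x'^\dagger L'_x$ form a POVM with span $S$.
It satisfies \eqref{eq:gamma} with $\gamma=s\gamma_0$, where $\gamma_0>0$ does not depend on $s$.
Up to $O(s^2)$ in diamond norm, one step of the evolution is $\Ic\circ\Uc_{s\eps H}$ followed by a known channel.
These errors add up to $O(sT/\eps)$, which we make smaller than $\eps$ by the choice of $s$.
Now apply Lemma~\ref{lem:core} to a net as before, with $s\eps$ in place of $\eps$.
The resulting $\beta$ does not depend on $s$.
\end{proof}

As a first illustration, consider a weak phase oracle on $\Cb^N\ot\Cb^2$ with $H_z:=\sum_az_a\ketb aa\ot Z$, where $z\in\{0,1\}^N$ and $Z$ is the Pauli matrix.
Let $\Phi$ dephase the address $a$ with any fixed positive probability, so that $S=\spn\{\ketb aa\ot\1\}$.
For every code $J$,
\begin{equation}\label{eq:address}
H_z^J=\sum\nolimits_a\omega_az_aB_a\,,\qquad\|B_a\|\le1\,,
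\end{equation}
where the probability vector $\omega$ is given by $J\dg(\ketb aa\ot\1)J=\omega_a\1$.
In the weak-signal limit such noise leaves no superquadratic speedup, for any problem.

\begin{coro}\label{cor:dephase}
Suppose that, for arbitrarily small $\eps$, a partial Boolean function of $z$ can be computed with error $1/3$ from $T/\eps$ uses of $\Phi\circ\Uc_{\eps H_z}$.
Then its classical randomized query complexity is $O(T^2)$.
\end{coro}
\begin{proof}
Theorem~\ref{thm:main} gives a coded strategy of duration $T$ with error at most $0.35$.
We sample the terms of \eqref{eq:address} as in \cite{Cam}.
At the ticks of a Poisson clock of rate $\nu=50T$, draw $a\sim\omega$, read $z_a$, and apply $\ee^{-\ii z_aB_a/\nu}$.
The generator of this process is within $2/\nu$ of $-\ii[H_z^J,\cdot]$ in diamond norm, so the output moves by at most $T/\nu=0.02$.
Stopping after $2500T^2$ reads costs at most another $0.02$, by Markov's inequality.
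The memory can be simulated classically without further reads, and repetition reduces the error from $0.39$ to $1/3$.
\end{proof}

The same example shows that the feedback in Theorem~\ref{thm:main} cannot be omitted.
Let $N=k+2^k$, and ask for the bit among the last $2^k$ to which the first $k$ bits point.
A code supported on one address reads that bit in time $\pi/2$, so duration $(k+1)\pi/2$ suffices.
If the codes and times are fixed in advance, one of the last $2^k$ addresses has $\sum\tau\omega_a\le2^{-k}T$.
Flipping its bit moves the output by at most this amount, which forces $T\ge2^k/3$.

\section{Testing equality of noisy processes}

We now turn to certification, that is, to deciding whether $h=0$.
If $\|h\|_\Phi=0$, every logical Hamiltonian $H_h^J$ is a scalar, and by Theorem~\ref{thm:main} the fault $\eps h$ cannot be detected with $O(\eps^{-1})$ uses.
We therefore assume that $\|\cdot\|_\Phi$ is a norm, which implies $p<d^2$.
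Write
\[
B:=\min\{p,\sqrt{dp}\}\,.
\]
The tester uses the two-dimensional codes of \cite{ZZPJ,ZJ} in a random direction.

\begin{thm}\label{thm:upper}
For every differentiable family such that $\|\cdot\|_\Phi$ is a norm, there is $\eps_0>0$ with the following property.
For each $\eps\in(0,\eps_0]$, a parallel tester with perfect completeness distinguishes $h=0$ from $\eps\le\|h\|_\Phi\le\eps_0$ with at most $24B/\eps$ uses of $\Phi_h$.
\end{thm}
\begin{proof}
There is a Euclidean norm $|\cdot|$ on $\Rb^p$, with inner product $\brak{\cdot,\cdot}$, such that
\[
\|h\|_\Phi\le|h|\le\sqrt{\min\{p,d\}}\;\|h\|_\Phi\,.
\]
For $p\le d$ this is John's theorem \cite{John}.
For $p>d$ take $|h|:=\min_{Y\in S}\|H_h-Y\|_2$.
By the Hahn-Banach theorem, for each $g\ne0$ there is a Hermitian $X$ orthogonal to $S$ with
\[
\tr(H_hX)=\brak{g,h}\ \text{ for all }h,\qquad\|X\|_1\le\sqrt{\min\{p,d\}}\;|g|\,.
\]
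Since $\tr X=0$, we can write $X=\frac12\|X\|_1(\sigma_0-\sigma_1)$ with states $\sigma_0,\sigma_1$.
Let $J\ket b:=\ket{\sigma_b}\ket b$ for $b=0,1$, where $\ket{\sigma_b}$ purifies $\sigma_b$.
Then $J\dg YJ=\operatorname{diag}(\tr Y\sigma_0,\tr Y\sigma_1)$ for every $Y$ on $\Cb^d$, so $J$ is a code.

The basic test at scale $\theta$ draws a standard Gaussian vector $g$.
If $|g|>4\sqrt p$, which has probability at most $1/16$, it accepts.
Otherwise it sets $n:=\lfloor\|X\|_1/\theta\rfloor\le4B/\theta$ and prepares $(\ket0^{\ot n}+\ket1^{\ot n})/\sqrt2$, accepting at once if $n=0$.
It encodes each qubit by $J$, applies the box to each in parallel, recovers, and accepts if the state has not changed.
The target is always accepted.

With ideal steps $\ee^{-\ii H_h^J}$, the rejection probability would be $\sin^2(n\brak{g,h}/\|X\|_1)$.
Since $|\brak{g,h}|\le\|X\|_1\|h\|_\Phi$, this is within $\|h\|_\Phi$ of $\sin^2(\brak{g,h}/\theta)$.
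Suppose that $\theta\le\|h\|_\Phi\le2\theta$.
Then
\[
\E\sin^2(\brak{g,h}/\theta)=\tfrac12\big(1-\ee^{-2|h|^2/\theta^2}\big)>0.43\,.
\]
By Lemma~\ref{lem:easy} the actual and ideal probabilities differ by $o(1)$ as $\theta\to0$, uniformly in $g$ and $h$.
So there is $\eps_0>0$ such that for $\theta\le\eps_0$ the basic test rejects these $h$ with probability at least $1/3$.

Run three independent basic tests at each scale $\theta=2^j\eps\le\eps_0$, $j\ge0$, and reject if any of them does.
A fault is accepted with probability at most $(2/3)^3<1/3$, and the number of uses is at most $24B/\eps$.
\end{proof}

Two unknown devices $\Phi_{\eps h}$ and $\Phi_{\eps h'}$, with $h,h'$ in a fixed compact set, can be compared in the same way.
Use the scale $\theta=\eps$ and $2n$ qubits, and send half of them through the second device with $\sigma_0,\sigma_1$ exchanged.
The phase then depends on $h-h'$, so $O(B/\eps)$ uses distinguish $h=h'$ from $\|h-h'\|_\Phi\ge1$, with completeness $1-o(1)$ as $\eps\to0$.

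For the lower bound we need noise under which each fault is easily seen by some code, while no code sees many faults well.
We build it from a bipartite graph $\mathsf E\subseteq\mathsf A\times\mathsf B$, where $\mathsf A,\mathsf B$ partition $\{1,\dots,d\}$.
Let $S_{\mathsf E}$ be the space of matrices $Y$ with $Y_{ab}=Y_{ba}=0$ for all $(a,b)\in\mathsf E$.
For $e=(a,b)\in\mathsf E$ put $H_e:=\ketb ab+\ketb ba$.
The first half of the next proof uses a Rademacher estimate familiar from matrix completion \cite{SS}.

\begin{lem}\label{lem:graph}
For $1\le p\le d^2/24$ there is such a graph with $p$ edges and the following property.
For every code $J$ for $S_{\mathsf E}$ and every unit vector $\psi$ in its domain, with $P:=\1-\ketb\psi\psi$,
\[
\sum_{e\in\mathsf E}\|PH_e^J\psi\|\le\frac{66p}B\,.
\]
\end{lem}
\begin{proof}
We first find a graph such that every complex $\mathsf A\times\mathsf B$ matrix $X$ supported on $\mathsf E$ satisfies
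\begin{equation}\label{eq:l1}
\sum_{a,b}|X_{ab}|\le\lambda\|X\|_1\,,\qquad\lambda:=33\max\{1,\sqrt{p/d}\}=\frac{33p}B\,.
\end{equation}
Let $k:=\lceil8p/d\rceil$, so that $k\le\lfloor d/2\rfloor$.
For a $k\times k$ matrix $s$ of independent random signs, let $R(s)$ be the supremum of $\big|\sum s_{ab}|X_{ab}|\big|$ over real $X$ with $\|X\|_1\le1$.
The contraction principle \cite[Theorem 4.12]{LT} states that $\E\sup_t|\sum s_j\varphi(t_j)|\le2\E\sup_t|\sum s_jt_j|$ over any bounded set of real vectors $t$, if $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$.
Hence $\E R\le2\E\|s\|$.
A standard real Gaussian $k\times k$ matrix has expected norm at most $2\sqrt k$ \cite[Theorem 7.3.1]{Ver}, so Jensen's inequality gives $\E\|s\|\le\sqrt{2\pi k}$.

Fix $s$ with $R(s)\le2\sqrt{2\pi k}$.
As $R(-s)=R(s)$, we may assume that at least half of its entries are $+1$, and we take these as edges.
Treating real and imaginary parts separately, we get $\sum|X_{ab}|\le11\sqrt k\,\|X\|_1$ for complex $X$ supported on them.
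The disjoint union of $\lfloor d/(2k)\rfloor\ge d/(4k)$ copies of this graph satisfies the same inequality and has at least $dk/8\ge p$ edges.
Keep exactly $p$ edges and add isolated vertices.
Since $k\le9\max\{1,p/d\}$, this proves \eqref{eq:l1}.

Now write $J=\sum_a\ket a\ot J_a$.
The code condition says that $J_a\dg J_b$ is a scalar unless $a$ and $b$ are adjacent.
In particular $(U,U')\mapsto U\dg U'$ is a scalar-valued inner product on $\spn\{J_a:a\in\mathsf A\}$.
An orthonormal basis $(U_l)$ of this space consists of isometries with orthogonal ranges, so $\sum_lU_lU_l\dg\le\1$.
Expand $J_a=\sum_lu_{al}U_l$ for $a\in\mathsf A$, and put $q:=\|u\|_2^2=\sum_{a\in\mathsf A}\|J_a\psi\|^2$.

Let $g$ be a standard complex Gaussian vector in the domain of $J$.
For $a\in\mathsf A$ and $b\in\mathsf B$ define
\[
X_{ab}:=\brak{g|PJ_a\dg J_b|\psi}=\sum\nolimits_l\overline{u_{al}}\,y_{bl}\,,\qquad y_{bl}:=\brak{g|PU_l\dg J_b|\psi}\,.
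\]
Since $P\psi=0$, the matrix $X$ is supported on $\mathsf E$.
Also $\E\|y\|_2^2\le\sum_{b\in\mathsf B}\|J_b\psi\|^2=1-q$, so
\[
\E\|X\|_1\le\|u\|_2\,\E\|y\|_2\le\sqrt{q(1-q)}\le\tfrac12\,.
\]
On the other hand $\E|X_{ab}|=\frac{\sqrt\pi}2\|PJ_a\dg J_b\psi\|$.
Taking expectations in \eqref{eq:l1} gives $\sum_{(a,b)\in\mathsf E}\|PJ_a\dg J_b\psi\|\le\lambda$.
The same holds with $\mathsf A$ and $\mathsf B$ exchanged, and $H_e^J=J_a\dg J_b+J_b\dg J_a$.
\end{proof}

\begin{thm}\label{thm:lower}
There is a universal $c>0$ such that the following holds for $1\le p\le d^2/24$.
There are a measurement $\Phi$ on $\Cb^d$ and a $p$-parameter family $\Phi_h=\Phi\circ\Uc_{H_h}$, with $\|\cdot\|_\Phi$ a norm, such that for $0<\eps\le cd^{-14}$ every adaptive tester distinguishing $h=0$ from $\|h\|_\Phi=\eps$ makes at least $cB/\eps$ uses.
\end{thm}
\begin{proof}
Take the graph of Lemma~\ref{lem:graph}.
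For each nonadjacent pair $a<b$ and each $\omega\in\{\pm1,\pm\ii\}$, include the effect $\frac1{8d}\ketb vv$ with $\ket v=\ket a+\omega\ket b$.
These effects add up to a diagonal matrix of norm less than $1/2$.
Complete them to a POVM by effects $c_a\ketb aa$ with $c_a\ge1/2$, and let $\Phi$ be this measurement.
All effects have rank one, so $S$ is their span, which is $S_{\mathsf E}$.
The four effects of a pair contribute at least $(|Y_{ab}|^2+|Y_{ba}|^2)/(4d)$ to the left side of \eqref{eq:gamma}, and $c_a\ketb aa$ contributes at least $|Y_{aa}|^2/2$.
So \eqref{eq:gamma} holds with $\gamma=1/(4d)$.

Let $H_h:=\sum_eh_eH_e$.
Then $\|h\|_\Phi\ge\max_e|h_e|$, so $\|\cdot\|_\Phi$ is a norm and each coordinate vector has norm $1$.

Consider a tester with $n$ uses and put $T:=n\eps$.
We may assume that $T\le B\le d^{3/2}$.
The measurement $\Phi$ is obtained from $\Ic$ by discarding the quantum output.
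Apply Lemma~\ref{lem:core} to the $M=p+1\le d^2$ Hamiltonians $0$ and $H_e$.
Here $\beta\le4d^7\sqrt\eps$, so $12\beta^{1/5}\le1/24$ if $c$ is small enough.
We obtain a coded strategy of duration $T$ whose acceptance probabilities under $0$ and under any $H_e$ differ by at least $1/4$.

It remains to run a hybrid argument in the style of \cite{FG}, with a potential that tolerates feedback.
Refine all instruments, including the initial preparation and the final measurement, to one Kraus operator per outcome.
At each node let $\psi_0$ and $\psi_e$ be the unnormalized memory vectors under $0$ and $H_e$, and let $p_0,p_e$ be their squared norms.
Put
\[
f_e:=\frac{|\brak{\psi_0|\psi_e}|^2}{p_0+p_e}\,,
\]
with $0/0:=0$.
At the root $f_e=1/2$.
At a node of type (i), the sum of $f_e$ over the children is at least its value at the node, by the Cauchy-Schwarz inequality.
At a node of type (ii), the quantities $\psi_0,p_0,p_e$ are constant in time.
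If $p_0=0$ then $f_e$ stays zero.
Otherwise let $s_e:=\|PH_e^J\psi\|$ for $\psi:=\psi_0/\sqrt{p_0}$.
The component of $H_e^J\psi$ along $\psi$ changes only the phase of $\brak{\psi_0|\psi_e}$, so
\[
\frac{\mathrm df_e}{\mathrm d\tau}\ge-\frac{2|\brak{\psi_0|\psi_e}|\sqrt{p_0p_e}\,s_e}{p_0+p_e}\ge-2p_0s_e\,.
\]
The sum of $p_0\tau$ over all nodes of type (ii) is at most $T$.
By Lemma~\ref{lem:graph},
\[
\sum_e\Big(\frac12-\sum_{\text{leaves}}f_e\Big)\le\frac{132\,pT}B\,.
\]
On the other hand $\sum_{\text{leaves}}|p_0-p_e|\ge1/2$ for each $e$, and therefore
\[
\sum_{\text{leaves}}f_e\le\sum_{\text{leaves}}\frac{p_0p_e}{p_0+p_e}=\frac12-\frac14\sum_{\text{leaves}}\frac{(p_0-p_e)^2}{p_0+p_e}\le\frac12-\frac1{32}\,.
\]
Together these give $T\ge B/4224$.
\end{proof}

Taking $p=\lfloor d^2/24\rfloor$ in Theorem~\ref{thm:lower}, and recalling that $p<d^2$ in Theorem~\ref{thm:upper}, we see that the worst-case coefficient of $1/\eps$ over all targets and families is $\Theta(d^{3/2})$.
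In the hard example each fault $H_e$, taken alone, is a one-parameter family, and for small $\eps$ it is detected with $24/\eps$ uses.
A bound that looks at pairs of hypotheses therefore cannot give any dependence on $d$.

Several questions remain.
We have not optimized the threshold $d^{-14}$, and the complexity for larger $\eps$ is not determined here.
Theorem~\ref{thm:main} requires the target to be an interior point of the parameter set, so it does not cover faults that create new kinds of jumps at rate $\eps$.
Finally, our codes use noiseless ancillas.
It would be interesting to know for which noisy targets they can be removed, as in \cite{Xie} for unitaries.

\appendix
\section{Certification against arbitrary faults}

In this appendix no parametrization of the faults is assumed.
Fix an algebra $\Bc=\bigoplus_x\Cb^{m_x\times m_x}$ of block-diagonal matrices, and call a channel with input $\Cb^d$ and outputs in $\Bc$ a {\em device}.
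One block gives all channels with that output dimension, and blocks of size one give measurements.
A device $\Phi$ is {\em sharp} if its dual map $\Phi^*:\Bc\to\Cb^{d\times d}$ is multiplicative.
Unitaries, unitaries followed by a partial trace, and projective measurements are sharp.
The tester below follows \cite{Xie} in using maximally entangled states on irreducible representations and bounding a character.
For unitary targets its complexity agrees with the optimal one from \cite{CWZ}.

\begin{thm}\label{thm:sharp}
Consider deciding whether an unknown device $\Psi$ equals a known device $\Phi$ or satisfies $\|\Psi-\Phi\|_\diamond\ge\eps$.
If $\Phi$ is sharp, a parallel tester with perfect completeness does this with $O(d/\eps)$ uses, with a universal constant.
If $\Phi$ is not sharp, every adaptive tester needs $\Omega(\eps^{-2})$ uses as $\eps\to0$, with a constant depending on $\Phi$.
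\end{thm}
\begin{proof}
Suppose first that $\pi:=\Phi^*$ is multiplicative.
Put $N:=105/\eps$ and $t:=N/(N+1)$, and let $D_n$ be the dimension of the symmetric subspace of $(\Cb^d)^{\ot n}$.
Draw $n\ge0$ with probability $(1-t)^dt^nD_n$, so that $\E n=dN$.
Prepare the maximally entangled state of two copies of the symmetric subspace and apply $\Psi^{\ot n}$ to the first.
Accept on the projector $\int g^{\ot n}\ot\overline{\pi(g)}^{\ot n}\,\mathrm dg$, where $g$ is Haar distributed on the unitary group of $\Bc$.

Let $M_g:=\Psi^*(g)\pi(g)\dg$, which is a contraction, and let $\chi_n$ be the character of the symmetric subspace.
The acceptance probability is
\begin{equation}\label{eq:det}
\int(1-t)^d\sum_nt^n\chi_n(M_g)\,\mathrm dg=\int\frac{(1-t)^d}{\det(\1-tM_g)}\,\mathrm dg=\int\frac{\mathrm dg}{\det(\1+N(\1-M_g))}\,.
\end{equation}
This equals $1$ if $\Psi=\Phi$.
Put $Y:=\1-M_g$ and $\ell(g):=\|Y\|$.
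Since $Y+Y\dg\ge0$, we have $(\1+NY)\dg(\1+NY)\ge\1+N^2Y\dg Y$.
So the last determinant in \eqref{eq:det} has modulus at least $\max\{1,N\ell(g)\}$.

We claim that if $\ell<s$ on a set of measure greater than $1/2$, then $\|\Psi-\Phi\|_\diamond\le20s$.
Write $\Psi^*(b)=W\dg bW$ with an isometry $W$, and put $W_g:=gW\pi(g)\dg$.
Then $\|\1-W_g\dg W_{g'}\|=\ell(g^{-1}g')$.
Any isometries $U_1,U_2,U_3$ satisfy $\|U_1-U_2\|^2\le2\|\1-U_1\dg U_2\|$ and
\[
\1-U_1\dg U_3=(\1-U_1\dg U_2)+(\1-U_2\dg U_3)-(U_1-U_2)\dg(U_3-U_2)\,.
\]
Hence $\sqrt{\ell(gg')}\le\sqrt{\ell(g)}+\sqrt{\ell(g')}$.
Every group element is a product of two elements of a set of measure greater than $1/2$, so $\ell\le4s$ everywhere.

We now average, as in stability proofs for approximate representations \cite{GH}.
The operator $W_0:=\int W_g\,\mathrm dg$ satisfies $bW_0=W_0\pi(b)$ for all $b\in\Bc$.
With $A:=W\dg W_0-\1$ it follows that
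\[
\Psi^*(b)-\pi(b)=A\pi(b)+\pi(b)A\dg+(\1-W_0\dg W_0)\pi(b)+(W-W_0)\dg b\,(W-W_0)\,.
\]
Here $\|A\|\le4s$, $\|\1-W_0\dg W_0\|\le4s$ and $\|W-W_0\|^2\le8s$.
So $\Psi^*-\pi$ has completely bounded norm at most $20s$, which is the claim.

If $\|\Psi-\Phi\|_\diamond\ge\eps$, then $\ell\ge\eps/21$ on at least half of the group, and \eqref{eq:det} is at most $0.6$.
Accepting without any use when $n>10dN$ raises this to at most $0.7$.
Four repetitions give soundness with at most $40dN=O(d/\eps)$ uses.

Suppose next that $\Phi^*(b)=V\dg bV$ is not multiplicative.
Then $R:=(\1-VV\dg)b_0V\ne0$ for some Hermitian $b_0\in\Bc$ with $\|b_0\|\le1$, since otherwise $bV=V\Phi^*(b)$ for all $b$.
For small $\theta>0$, the isometry $W:=(V+\theta R)(\1+\theta^2R\dg R)^{-1/2}$ defines a device by $\Psi^*(b):=W\dg bW$.
It satisfies $\Psi^*(b_0)-\Phi^*(b_0)=2\theta R\dg R+O(\theta^2)$, so $\|\Psi-\Phi\|_\diamond\ge\eps$ for some $\theta=O(\eps)$.
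But $\|\1-V\dg W\|\le\theta^2/2$, and by \eqref{eq:hybrid} distinguishing the two devices takes $\Omega(\theta^{-2})$ uses.
\end{proof}

\end{document}
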